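# A Sphere-by-Sphere Feasibility Alternative for Complementarity Problems with $(S)_+$ Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a closed convex cone, not a linear subspace, in a real Hilbert space, and let $f$ be continuous and bounded on bounded sets. We introduce $(\psi,e)$-exceptional elements, which refine the exceptional elements of Isac and of Huang, Gao and Huang. If $f$ is of class $(S)_+$, as it always is in $R^n$, then every sphere about the origin contains a feasible point or an exceptional element, and one closed connected set of such points meets all spheres beyond any given positive radius. For such $f$, the absence of an exceptional family therefore forces an unbounded connected set of feasible points. If $f$ is only pseudomonotone in the sense of Brezis, infeasibility still produces exceptional families of all these kinds. This removes the hypothesis $K^*\subseteq K$ from Isac's feasibility theorem while keeping his notion of exceptional family. We also give a criterion for strict feasibility, and determine exactly which bounded linear operators can replace the multiple of the identity in the alternative for completely continuous fields.

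**Key words:** Exceptional family of elements, Nonlinear complementarity problem, Feasibility, Mapping of class $(S)_+$, Continuation

## 1. Introduction

The complementarity problem $NCP(f,K,H)$ asks for a point $x$ of a cone $K$ such that $f(x)$ lies in the dual cone $K^*$ and is orthogonal to $x$. A first question about it is whether it is feasible, that is, whether $x\in K$ and $f(x)\in K^*$ can hold together. Exceptional families of elements were introduced by Isac, Bulavski and Kalashnikov [11] as an obstruction to solvability. Isac then adapted them to feasibility. The families mentioned below are recalled in Definition 2.3.

THEOREM A [10, Theorem 5.2]. *Let $K\subset R^n$ be a closed pointed convex cone with $K^*\subseteq K$, let $f$ be continuous, and let $0\le\alpha<\beta$. If $NCP(f,K,R^n)$ is infeasible, then $f$ has an $(\alpha,\beta)$-exceptional family in the sense of Isac.*

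Isac proved a companion result for completely continuous fields, and asked whether $K^*\subseteq K$ is needed. Huang, Gao and Huang obtained alternatives without this inclusion by introducing two different families.

THEOREM B [9, Theorems 3.1 and 3.3]. *Let $K$ be a closed pointed convex cone in a Hilbert space $H$, and suppose that $NCP(f,K,H)$ is infeasible. If $H=R^n$ and $f$ is continuous, then $f$ has an $\alpha$-exceptional family for every $\alpha\ge0$. If $f(x)=x/\beta-T(x)$ with $\beta>0$ and $T$ completely continuous, then $f$ has an $(\alpha,\beta)$-exceptional family in the sense of [9] whenever $0\le\alpha<\beta$.*

With further parameters, the method was extended to feasibility and strict feasibility of implicit problems by Cho, Li and Huang [4], and of set-valued implicit problems by Zhong, Wang and Fan [15]. For solvability, compactness assumptions were relaxed by Carbone and Zabreiko [3], who used operators of class $(S)_+$, and by Isac and Németh [12]. In the feasibility theorems, the absence of an exceptional family yields one feasible point.

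We keep to single-valued explicit problems and strengthen Theorem B as follows. Here $K$ is any closed convex cone other than a linear subspace, and $f$ is continuous and bounded on bounded sets.

1. For $f$ of class $(S)_+$, the alternative holds on each sphere separately, and along a connected set (Theorem 3.1). This class contains all the mappings in Theorem B, as well as all condensing fields. If such an $f$ has no exceptional family, its feasible set contains a closed connected set meeting every large sphere (Corollary 3.2).
2. For pseudomonotone $f$, infeasibility yields the families of Theorem B and also those of Theorem A (Corollary 3.1). Thus Theorem A itself holds without $K^*\subseteq K$.
3. For $f$ of class $(S)_+$ and $\operatorname{int}K^*\ne\emptyset$, we give a condition for a sphere to contain a strictly feasible point, which is also necessary when $K\subseteq K^*$ (Theorem 3.2). On such cones in $R^n$, Theorem B can never establish the feasibility of an unsolvable problem (Remark 3.2).
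4. In infinite dimensions, the alternative with $\alpha$-exceptional families holds for $A-T$, for all pointed cones and all completely continuous $T$, exactly when the bounded linear operator $A$ satisfies $\liminf\langle Av_n,v_n\rangle>0$ along every orthonormal sequence (Theorem 3.3).

The proof borrows two devices. The first is the retraction of a truncated cone onto its spherical part, which Gourdel, Le Van, Pham and Tran Viet [8, Lemma 3.1] use to prove the Gale–Nikaido–Debreu lemma [5, 7]. For $H=R^n$, one radius and the classical exceptional elements, our alternative is essentially their argument. The second is Browder's continuation theorem [2], whose use in complementarity theory goes back to Eaves [6]. What we add is to treat the multiplier of the exceptional element as a separate unknown, governed by a scalar equation that can be chosen almost freely, and to carry the resulting connected sets to infinite dimensions.

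## 2. Preliminaries

Throughout, $H$ is a real Hilbert space of any dimension. Unless stated otherwise:

* $K\subset H$ is a closed convex cone that is not a linear subspace;
* $f:K\to H$ is continuous and maps bounded sets to bounded sets.

The first assumption admits every closed pointed convex cone except $\{0\}$, over which every problem is feasible. In $R^n$, the second assumption is just continuity. We write $t^+=\max\{t,0\}$ and
$$K^*=\{y\in H:\langle y,x\rangle\ge0\ \ \forall x\in K\},\qquad \Sigma_r=\{x\in K:\|x\|=r\},$$
$$w(x,s)=f(x)+sx\qquad(x\in K,\ s\ge0).$$
We abbreviate $w(x,s)$ to $w$ when the arguments are clear. The metric projection onto a closed convex set $D$ is denoted by $P_D$. For every $y\in H$,
$$P_K(y)-y\in K^*,\qquad \langle P_K(y)-y,P_K(y)\rangle=0. \tag{2.1}$$

A *direction* is a unit vector $e\in K\cap K^*$. Directions exist. Indeed, choose $x\in K$ with $-x\notin K$. Then $P_K(-x)+x$ is a nonzero element of $K$, and it lies in $K^*$ by (2.1).

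DEFINITION 2.1. A point $x\in K$ is *feasible* if $f(x)\in K^*$, and *strictly feasible* if $f(x)\in\operatorname{int}K^*$. The problem $NCP(f,K,H)$ is feasible if it has a feasible point.

DEFINITION 2.2. Consider the sequences in $K$ satisfying
$$x_n\rightharpoonup x,\qquad \limsup\langle f(x_n),x_n-x\rangle\le0. \tag{2.2}$$
The mapping $f$ is *of class $(S)_+$* if (2.2) implies $x_n\to x$. It is *pseudomonotone* (in the sense of Brezis [1]) if (2.2) implies
$$\langle f(x),x-y\rangle\le\liminf\langle f(x_n),x_n-y\rangle\qquad\forall y\in K. \tag{2.3}$$

DEFINITION 2.3. A family $\{x^r\}_{r>0}\subset K$ with $\|x^r\|\to\infty$ as $r\to\infty$ is an *exceptional family of type* $(E_j)$ if each member $x=x^r$ satisfies the corresponding condition below.

$(E_0)$ For some $s>0$, we have $w\in K^*$ and $\langle w,x\rangle=0$.

$(E_1)$ For some $s>0$, we have $w\in K^*$ and $\langle w,(1+s)x-\alpha P_K(f(x))\rangle=0$. Here $\alpha\ge0$.

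$(E_2)$ For some $t>0$, the vector $v=tx+\beta f(x)$ lies in $K^*$ and $\langle v,(1+t)x-\alpha P_K(T(x))\rangle=0$. Here $\alpha\ge0$, $\beta>0$ and $T(x)=x/\beta-f(x)$.

$(E_3)$ For some $t\in(0,1)$, the vector $v=(1/t-1)x+(\beta-\alpha)f(x)$ lies in $K^*$ and $\langle v,x-\alpha tf(x)\rangle=0$. Here $0\le\alpha<\beta$.

REMARK 2.1. Type $(E_0)$ is the classical notion of [11]. Types $(E_1)$ and $(E_2)$ are the $\alpha$- and $(\alpha,\beta)$-exceptional families of [9], except that we do not impose $\alpha<\beta$ in $(E_2)$. Type $(E_3)$ is Isac's notion in Theorem A, with the members required to lie in $K$. We use this finite-dimensional formulation unchanged in every Hilbert space, and our statements about Isac's question refer to it.

LEMMA 2.1 (Browder [2]; see [13, Theorem 1.1]). *Let $Y$ be a nonempty finite-dimensional compact convex set, and let $F:[a,b]\times Y\to Y$ be continuous. Then $\{(r,y):F(r,y)=y\}$ contains a connected set whose projection on the first factor is $[a,b]$.*

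LEMMA 2.2 ([14, Chapter I]). *Let $X_1,X_2$ be disjoint closed subsets of a compact metric space $X$. If no connected subset of $X$ meets both, then some open and closed subset of $X$ contains $X_1$ and misses $X_2$.*

We also use the following elementary fact.

(O) *If $y_n\rightharpoonup y$ and $\|y_n-y\|\to d>0$, then a subsequence has the form $y+dv_k+o(1)$ with $(v_k)$ orthonormal.*

To see this, choose each new term $y_{n_k}-y$ almost orthogonal to $v_1,\dots,v_{k-1}$ and apply the Gram–Schmidt process.

Let $\mu$ be the Hausdorff or the Kuratowski measure of noncompactness in $H$. A continuous mapping $G:K\to H$, bounded on bounded sets, is *condensing* if $\mu(G(B))<\mu(B)$ for every bounded $B\subset K$ with $\mu(B)>0$. Completely continuous mappings and $k$-set contractions with $k<1$ are condensing. The next lemma is standard, and we include the proof for convenience.

LEMMA 2.3. (i) *If $\dim H<\infty$, or if $f(x)=x/\beta-T(x)$ with $\beta>0$ and $\beta T$ condensing, then $f$ is of class $(S)_+$.*

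(ii) *If $f$ is of class $(S)_+$ or monotone, then $f$ is pseudomonotone. In particular, this holds if $f(x)=x/\beta-T(x)$ with $\beta>0$ and $\beta T$ nonexpansive.*

*Proof.* (i) The finite-dimensional case is clear. Put $G=\beta T$, and suppose that (2.2) holds but $x_n\not\to x$. Along a subsequence,
$$\|x_n-x\|\to d>0,\qquad G(x_n)\rightharpoonup y,\qquad \|G(x_n)-y\|\to d'.$$
Then
$$\beta\langle f(x_n),x_n-x\rangle=\|x_n-x\|^2-\langle G(x_n)-y,x_n-x\rangle+o(1)\ge d^2-dd'+o(1),$$
so $d'\ge d$. Every infinite orthonormal set has the same measure $c$, namely $1$ or $\sqrt2$ according to the choice of $\mu$. By (O), a further subsequence satisfies $\mu(\{x_n\})=cd$ and $\mu(\{G(x_n)\})=cd'$. This is impossible for a condensing $G$.

(ii) In the $(S)_+$ case, (2.3) follows from continuity. If $f$ is monotone, (2.2) gives $\langle f(x_n),x_n-x\rangle\to0$. Let $z=x+t(y-x)$ with $0<t<1$. From $\langle f(x_n)-f(z),x_n-z\rangle\ge0$ we obtain
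$$\liminf\langle f(x_n),x_n-y\rangle=\liminf\langle f(x_n),x-y\rangle\ge\langle f(z),x-y\rangle.$$
Now let $t\to0$. Finally, $I-\beta T$ is monotone when $\beta T$ is nonexpansive. □

## 3. Main Results

We begin with the refined notion of exceptional element.

DEFINITION 3.1. A *gauge* is a continuous function $\psi:K\times[0,\infty)\to[0,\infty)$ such that, for every $b>0$, there are $\theta\in[0,1)$ and $M\ge0$ with
$$\psi(x,s)\le\theta s\|x\|^2+M\qquad(\|x\|\le b,\ s\ge0). \tag{3.1}$$

DEFINITION 3.2. Let $\psi$ be a gauge and $e$ a direction. A pair $(x,s)\in(K\setminus\{0\})\times[0,\infty)$ is *$e$-complementary* if $w=w(x,s)\in K^*$ and
$$x=u+\tau e\quad\text{for some }u\in K,\ \tau\ge0\text{ with }\langle w,u\rangle=0. \tag{3.2}$$
A point $x$ is *$(\psi,e)$-exceptional* if there is $s>0$ such that $(x,s)$ is $e$-complementary and
$$\langle w,x\rangle=\psi(x,s). \tag{3.3}$$
It is *weakly $(\psi,e)$-exceptional* if the same holds for some $s\ge0$.

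LEMMA 3.1. *With the parameters of Definition 2.3, the functions*
$$\psi_0=0,\quad \psi_1=\frac{\alpha\langle w,P_K(f(x))\rangle^+}{1+s},\quad \psi_2=\frac{\alpha\langle w,P_K(T(x))\rangle^+}{1+\beta s},\quad \psi_3=\frac{\alpha\|w\|^2}{1+\beta s}$$
*are gauges. A point $x\in K$ satisfies $(E_j)$ if and only if $w\in K^*$ and $\langle w,x\rangle=\psi_j(x,s)$ for some $s>0$. In particular, every $(\psi_j,e)$-exceptional element satisfies $(E_j)$.*

*Proof.* The functions are continuous and nonnegative. Let $m$ bound $\|f(x)\|$ for $\|x\|\le b$. For such $x$ we have $\|w\|\le m+s\|x\|$, and hence
$$\psi_1\le\alpha m(m+b),\qquad \psi_2\le\alpha\Big(m+\frac b\beta\Big)^2,\qquad \psi_3\le\frac\alpha\beta s\|x\|^2+\alpha m^2+\frac{2\alpha mb}{\beta}.$$
This gives (3.1), since $\alpha<\beta$ in the case of $\psi_3$.

When $w\in K^*$, the positive parts may be omitted. The equivalence is then immediate for $j=0,1$, and follows for $j=2$ by putting $t=\beta s$. For $j=3$, put $1/t=1+(\beta-\alpha)s$. Then $v=(\beta-\alpha)w$ and
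$$x-\alpha tf(x)=t\,[(1+\beta s)x-\alpha w],$$
which proves the equivalence. □

THEOREM 3.1. *Let $K$ be a closed convex cone in $H$ that is not a linear subspace, and let $f:K\to H$ be continuous and bounded on bounded sets. Assume that either*

(a) *$f$ is of class $(S)_+$, or*

(b) *$f$ is pseudomonotone and $NCP(f,K,H)$ is infeasible.*

*Then, for every gauge $\psi$, every direction $e$ and every $a>0$, there is a closed connected set $C\subset\{x\in K:\|x\|\ge a\}$ which meets $\Sigma_r$ for all $r\ge a$, and each point of which is feasible or $(\psi,e)$-exceptional.*

The proof rests on two lemmas. Fix $\psi$ and $e$, and put
$$\Phi(x,s)=\langle w(x,s),x\rangle-\psi(x,s).$$
If $0<a\le\|x\|\le b$ and $m$ is as in the preceding proof, then (3.1) gives
$$\Phi(x,s)\ge(1-\theta)a^2s-mb-M. \tag{3.4}$$
So there is $S=S(a,b)>0$ such that $\Phi(x,s)>0$ whenever $a\le\|x\|\le b$ and $s\ge S$.

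LEMMA 3.2. *Let $L\subset K$ be a finite-dimensional closed convex cone containing $e$, and let $0<a<b$. There is a connected set $\Gamma\subset L\times[0,S]$ with $\{\|x\|:(x,s)\in\Gamma\}=[a,b]$, every point of which satisfies*
$$\Phi(x,s)\ge0,\qquad s\,\Phi(x,s)=0, \tag{3.5}$$
$$\langle w,y\rangle\ge0\ \ \forall y\in L,\qquad x=u+\tau e\ \text{ with } u\in L,\ \tau\ge0,\ \langle w,u\rangle=0. \tag{3.6}$$

*Proof.* Let $D=\{v\in L:\|v\|\le1\}$. For $v\in D$ define
$$\sigma(v)=-\langle v,e\rangle+\sqrt{\langle v,e\rangle^2+1-\|v\|^2}.$$
Then $\sigma$ is continuous and nonnegative, and $\|v+\sigma(v)e\|=1$. Since $\langle v,e\rangle\ge0$, we have $\sigma(v)=0$ when $\|v\|=1$.

For $(r,v,s)\in[a,b]\times D\times[0,S]$, put $x=r(v+\sigma(v)e)\in L\cap\Sigma_r$ and
$$F(r,v,s)=\Big(P_D\big(v-w(x,s)\big),\ P_{[0,S]}\big(s-\Phi(x,s)\big)\Big).$$
By Lemma 2.1, the equation $F(r,v,s)=(v,s)$ has a connected set of solutions on which $r$ takes every value in $[a,b]$. Let $\Gamma$ be its image under the continuous mapping $(r,v,s)\mapsto(x,s)$.

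Consider one of these solutions. Since $\Phi(x,S)>0$, the second component of the equation excludes $s=S$. It gives $\Phi(x,s)=0$ if $0<s<S$, and $\Phi(x,s)\ge0$ if $s=0$. This is (3.5).

The first component says that
$$\langle w,y-v\rangle\ge0\qquad\forall y\in D.$$
Taking $y=0$ gives $\langle w,v\rangle\le0$. If $\|v\|<1$, taking $y=(1+\varepsilon)v$ with small $\varepsilon>0$ gives the reverse inequality. If $\|v\|=1$, then $x=rv$, and the reverse inequality follows from (3.5), because $\langle w,x\rangle\ge\psi(x,s)\ge0$.

In both cases $\langle w,v\rangle=0$. Therefore $\langle w,y\rangle\ge0$ on $D$, and hence on $L$. So (3.6) holds with $u=rv$ and $\tau=r\sigma(v)$. □

Call a closed convex cone $L\subset K$ *saturated* if $e\in L$ and $P_K(-w(x,s))\in L$ for all $x\in L$ and $s\ge0$. The cone $K$ itself is saturated. If $L$ is saturated, $x\in L$ and $s\ge0$, then
$$\langle w(x,s),y\rangle\ge0\ \ \forall y\in L\quad\Longrightarrow\quad w(x,s)\in K^*. \tag{3.7}$$
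Indeed, $p=P_K(-w)$ belongs to $L$, so (2.1) gives $\|p\|^2=-\langle w,p\rangle\le0$. Thus $w=p+w\in K^*$.

LEMMA 3.3. *Assume* (a) *or* (b), *and let $L$ be saturated. Let $(x_n,s_n)$ be a bounded sequence with $\inf\|x_n\|>0$, $s_n\ge0$ and $x_n=u_n+\tau_ne$, where $u_n\in L$ and $\tau_n\ge0$. Suppose that $w_n=w(x_n,s_n)$ satisfies*
$$\langle w_n,u_n\rangle\to0,\qquad \liminf\langle w_n,y\rangle\ge0\quad\forall y\in L. \tag{3.8}$$
*Then a subsequence of $(x_n,s_n)$ converges in norm to an $e$-complementary pair.*

*Proof.* Since $e\in K^*$, we have $\|u_n\|^2+\tau_n^2\le\|x_n\|^2$. Passing to a subsequence, we may assume that $u_n\rightharpoonup u\in L$, $\tau_n\to\tau$ and $s_n\to s$. Then $x_n\rightharpoonup x=u+\tau e\in L$. The sequence $(w_n)$ is bounded, and
$$\langle w_n,x_n-x\rangle=\langle w_n,u_n\rangle-\langle w_n,u\rangle+(\tau_n-\tau)\langle w_n,e\rangle.$$
By (3.8), the upper limit of this expression is at most $0$. Since $s_n\langle x_n,x_n-x\rangle=s\|x_n-x\|^2+o(1)$, it follows that
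$$\limsup\big[\langle f(x_n),x_n-x\rangle+s\|x_n-x\|^2\big]\le0. \tag{3.9}$$
In particular, (2.2) holds. Under (a), we conclude that $x_n\to x$.

Under (b), inequality (2.3) with $y=x$ shows that $\langle f(x_n),x_n-x\rangle\to0$. Suppose that $s=0$, so that $w_n-f(x_n)\to0$. For $y\in L$, apply (2.3) at the point $x+y$ to get
$$-\langle f(x),y\rangle\le\liminf\langle f(x_n),x_n-x-y\rangle=-\limsup\langle w_n,y\rangle\le0.$$
By (3.7), $x$ is feasible, contrary to (b). Hence $s>0$, and (3.9) again gives $x_n\to x$.

In both cases $x\neq0$, $u_n\to u$ and $w_n\to w(x,s)$. Now (3.8) and (3.7) show that $(x,s)$ is $e$-complementary. □

*Proof of Theorem 3.1.* Let $Z$ be the set of $e$-complementary pairs $(x,s)$ that satisfy (3.5) and $\|x\|\ge a$. If $(x,s)\in Z$, then $x$ is feasible when $s=0$, and $(\psi,e)$-exceptional when $s>0$. For $b\ge a$, let $Z_{\le b}$ and $Z_{=b}$ be the parts of $Z$ where $\|x\|\le b$ and $\|x\|=b$, respectively.

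*Step 1: compactness.* On $Z_{\le b}$ we have $s<S(a,b)$. Lemma 3.3 with $L=K$, together with the continuity of $\Phi$, shows that $Z_{\le b}$ is compact.

*Step 2: approximation.* Let $Q$ be the smallest subset of $K$ that contains $e$ and is closed under addition, under multiplication by nonnegative rationals, and under the mappings $x\mapsto P_K(-w(x,s))$ with rational $s\ge0$. The set $Q$ is countable. By continuity, its closure $L$ is a saturated cone. Write $Q=\{q_1,q_2,\dots\}$ with $q_1=e$, and let $L_n$ be the convex cone generated by $q_1,\dots,q_n$. It is closed and finite-dimensional.

Given $b>a$, let $\Gamma_n$ be the set that Lemma 3.2 provides for $L_n$. We claim:

$(*)$ If $n_k\to\infty$ and $(x_k,s_k)\in\Gamma_{n_k}$, then a subsequence of $(x_k,s_k)$ converges to a point of $Z_{\le b}$.

Indeed, the vectors $w(x_k,s_k)$ are bounded, and the cones $L_n$ increase to a dense subset of $L$. So (3.6) implies (3.8), and Lemma 3.3 applies. Condition (3.5) passes to the limit.

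*Step 3: an unbounded component.* Suppose that $\|x\|$ is bounded on each connected component of $Z$ that meets $Z_{=a}$. For $p\in Z_{=a}$, choose $b_p$ larger than the supremum of $\|x\|$ on the component of $p$. Apply Lemma 2.2 in $Z_{\le b_p}$ to the sets $\{p\}$ and $Z_{=b_p}$. It gives a compact set $U_p\ni p$ that is open in $Z_{\le b_p}$ and misses $Z_{=b_p}$. Hence $U_p$ is open in $Z$.

Finitely many sets $U_p$ cover the compact set $Z_{=a}$. Their union $U$ is compact and open in $Z$. (If $Z_{=a}$ is empty, take $U=\emptyset$.) Choose $b>a$ larger than all values of $\|x\|$ on $U$. Then $V=Z_{\le b}\setminus U$ is compact and contains $Z_{=b}$. Let $O_1\supset U$ and $O_2\supset V$ be disjoint open subsets of $H\times R$.

By $(*)$, the following hold for all large $n$: the set $\Gamma_n$ lies in $O_1\cup O_2$, its points with $\|x\|=a$ lie in $O_1$, and its points with $\|x\|=b$ lie in $O_2$. Since $\Gamma_n$ has points of both kinds, this contradicts its connectedness.

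Thus $\|x\|$ is unbounded on some component $\Gamma$ of $Z$ that meets $Z_{=a}$. Its projection $C=\{x:(x,s)\in\Gamma\text{ for some }s\}$ is connected, so it meets every $\Sigma_r$ with $r\ge a$. Each set $\Gamma\cap Z_{\le b}$ is compact, so $C$ is closed. □

COROLLARY 3.1. *Let $f$ be pseudomonotone. Then either $NCP(f,K,H)$ is feasible, or, for each $j\in\{0,1,2,3\}$ and all parameters allowed in Definition 2.3, there is an exceptional family of type $(E_j)$ with $\|x^r\|=r$ for all $r>0$.*

*Proof.* If the problem is infeasible, apply Theorem 3.1(b) with $\psi=\psi_j$ and $a=r$, and use Lemma 3.1. □

By Lemma 2.3, the cases $j=1,2$ contain Theorem B and extend it to condensing and nonexpansive $\beta T$. The case $j=3$, $H=R^n$ is Theorem A without the hypothesis $K^*\subseteq K$.

COROLLARY 3.2. *Let $f$ be of class $(S)_+$, and fix a gauge $\psi$ and a direction $e$.*

(i) *If $r>0$ and $\Sigma_r$ contains no $(\psi,e)$-exceptional element, then $\Sigma_r$ contains a feasible point.*

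(ii) *If the set of $(\psi,e)$-exceptional elements is bounded, then some closed connected set of feasible points meets $\Sigma_r$ for all large $r$. The same conclusion holds if, for one $j$ and one choice of the parameters, $f$ has no exceptional family of type $(E_j)$.*

*Proof.* Apply Theorem 3.1(a), with $a=r$ for (i) and with $a$ large for (ii). If there is no family of type $(E_j)$, then the points satisfying $(E_j)$ form a bounded set. By Lemma 3.1, so do the $(\psi_j,e)$-exceptional elements. □

REMARK 3.1. Three examples mark the limits of Corollary 3.2. In each of them $\langle f(x),x\rangle\ge0$ on $K$, so no nonzero point satisfies $(E_0)$.

(i) *The feasible set may be a single ray.* For $f(x)=x-\|x\|e$, we have $f=0$ on the ray $R_+e$ and $\langle f(x),e\rangle<0$ off it.

(ii) *Subspaces must be excluded.* If $K$ is a closed subspace and $f(x)=x$, the only feasible point is $0$.

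(iii) *Monotonicity cannot replace $(S)_+$.* Let $K=\ell^2_+$ and $f(x)_i=x_{i+1}-x_{i-1}$ for $i\ge1$, where $x_0=0$. This linear mapping is skew-symmetric, hence monotone. A feasible point satisfies $0\le x_i\le x_{i+2}$ for all $i$, so it equals $0$.

We next consider strict feasibility.

THEOREM 3.2. *Let $f$ be of class $(S)_+$, and let $\operatorname{int}K^*\ne\emptyset$.*

(i) *Let $a>0$. Suppose that, for some gauge $\psi$ and direction $e$, no weakly $(\psi,e)$-exceptional element has norm at least $a$. Then some closed connected set of strictly feasible points meets $\Sigma_r$ for all $r\ge a$.*

(ii) *Let $r>0$. If, for some gauge $\psi$ and direction $e$, the set $\Sigma_r$ contains no weakly $(\psi,e)$-exceptional element, then it contains a strictly feasible point. When $K\subseteq K^*$, the converse also holds.*

*Proof.* Fix $d\in\operatorname{int}K^*$. Let $J\subset(0,\infty)$ be a compact interval, possibly a point, that contains the norm of no weakly $(\psi,e)$-exceptional element of $f$. We claim that there is $\varepsilon_J>0$ such that, for $0<\varepsilon\le\varepsilon_J$, the mapping $f-\varepsilon d$ has no $(\psi,e)$-exceptional element with norm in $J$. The function $\psi$ is kept fixed here.

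Otherwise there are $\varepsilon_n\downarrow0$, $s_n>0$ and $x_n=u_n+\tau_ne$, with $u_n\in K$, $\tau_n\ge0$ and $\|x_n\|\in J$, such that $w_n=f(x_n)+s_nx_n$ satisfies
$$w_n-\varepsilon_nd\in K^*,\qquad\langle w_n,u_n\rangle=\varepsilon_n\langle d,u_n\rangle,\qquad \Phi(x_n,s_n)=\varepsilon_n\langle d,x_n\rangle.$$
By (3.4), the sequence $(s_n)$ is bounded. Since $\|u_n\|\le\|x_n\|$, condition (3.8) holds with $L=K$. Lemma 3.3 yields an $e$-complementary pair $(x,s)$ with $\|x\|\in J$ and $\Phi(x,s)=0$. This contradiction proves the claim.

(i) Choose a continuous function $\varepsilon:[0,\infty)\to(0,1]$ with $\varepsilon\le\varepsilon_J$ on each interval $J=[a+k,a+k+1]$, $k=0,1,\dots$. Put $\tilde f(x)=f(x)-\varepsilon(\|x\|)d$. This mapping is of class $(S)_+$, because $\langle d,x_n-x\rangle\to0$ whenever $x_n\rightharpoonup x$. Whether $x$ is exceptional depends only on the value of the mapping at $x$, so $\tilde f$ has no $(\psi,e)$-exceptional element of norm at least $a$. Theorem 3.1 now gives the required set, since $\tilde f(x)\in K^*$ implies $f(x)\in\operatorname{int}K^*$.

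(ii) For the first assertion, take $J=\{r\}$ and apply Corollary 3.2(i) to $f-\varepsilon_Jd$.

Conversely, let $K\subseteq K^*$, and let $z\in\Sigma_r$ be strictly feasible. Then $e=z/r$ is a direction. Let $0<\theta<1$. If $x=u+\tau e\in\Sigma_r$ with $u\in K$ and $\tau\ge\theta r$, then $\|u\|^2+\tau^2\le r^2$, and so
$$\|x-z\|\le r\sqrt{1-\theta^2}+(1-\theta)r.$$
Fix $\theta$ so close to $1$ that all these points $x$ are strictly feasible. Choose $\delta$ with $0<\delta<(1-\theta)r\langle f(z),e\rangle$, and put
$$\psi(x,s)=\theta\|x\|\langle w,e\rangle^++\delta.$$
This is a gauge, because $\langle w,e\rangle\le\|f(x)\|+s\|x\|$.

Suppose that $x\in\Sigma_r$ is weakly $(\psi,e)$-exceptional. Then (3.2) and (3.3) give
$$(\tau-\theta r)\langle w,e\rangle=\delta.$$
As $\langle w,e\rangle\ge0$, we have $\tau>\theta r$, and hence $f(x)\in\operatorname{int}K^*$. Since $x\in K^*$, also $w\in\operatorname{int}K^*$. Thus $\langle w,u\rangle=0$ forces $u=0$, so that $x=z$ and $\tau=r$. But then $\delta\ge(1-\theta)r\langle f(z),e\rangle$, a contradiction. □

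In the converse, the direction is chosen from a known feasible point. The converse therefore shows that the criterion misses no case, and does not give a way of finding $e$.

REMARK 3.2. The decomposition (3.2) is what separates feasibility from solvability. Let $K\subseteq K^*$, and let $x\ne0$ satisfy $(E_0)$ with multiplier $s_0$. Then $w(x,s)\in K^*$ for all $s\ge s_0$. For any gauge, $\Phi(x,s_0)\le0$, while $\Phi(x,s)>0$ for large $s$. So $\Phi(x,s)=0$ for some $s\ge s_0$. By Lemma 3.1, $x$ satisfies $(E_1)$, $(E_2)$ and $(E_3)$ for all allowed parameters.

In $R^n$, every unsolvable problem has a family of type $(E_0)$ ([11]; see [9, Lemma 3.1]). When $K\subseteq K^*$, it therefore has families of all four types, whether or not it is feasible. In particular, the assertion in [9, Theorem 3.2] that a feasible unsolvable problem lacks an $\alpha$-exceptional family for some $\alpha>0$ is incorrect. This does not affect Theorem B.

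EXAMPLE 3.1. As in [9, Example 3.1], let $K=R^2_+$ and
$$f(x)=(-x_1+x_2-2,\ x_1+x_2+1).$$
The problem is unsolvable. The points $(r,0)$ satisfy $(E_0)$ with $s=1+2/r$. By Remark 3.2, Theorems A and B give no information about feasibility.

Take instead $e=(0,1)$ and $\psi(x,s)=\frac45\|x\|\langle w,e\rangle^+$. Suppose that $x\in\Sigma_r$ is weakly $(\psi,e)$-exceptional. Since $w_2>0$, we get $u_2=0$ and $\tau=4r/5$. So $x=(3r/5,4r/5)$ and $u_1>0$, which forces $w_1=0$. As $w_1\ge r/5-2$, we must have $r\le10$. Theorem 3.2 thus yields a connected set of strictly feasible points meeting every $\Sigma_r$ with $r\ge11$.

Finally, we determine which linear operators can take the place of $I/\beta$ in infinite dimensions.

THEOREM 3.3. *Let $H$ be infinite-dimensional, let $A:H\to H$ be bounded and linear, and fix $\alpha\ge0$. The following are equivalent.*

(i) *$\liminf\langle Av_n,v_n\rangle>0$ for every orthonormal sequence $(v_n)$.*

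(ii) *For every closed pointed convex cone $K$ and every completely continuous $T:H\to H$, either $NCP(A-T,K,H)$ is feasible or $A-T$ has an exceptional family of type $(E_1)$.*

*Under* (i), *every such mapping $A-T$ is of class $(S)_+$.*

*Proof.* Assume (i), and let (2.2) hold for $f=A-T$. The vectors $T(x_n)$ lie in a compact set, so $\langle T(x_n),x_n-x\rangle\to0$. Hence
$$\limsup\langle A(x_n-x),x_n-x\rangle\le0.$$
If $x_n\not\to x$, then (O) produces an orthonormal sequence violating (i). So $f$ is of class $(S)_+$, and (ii) follows from Corollary 3.1, the case $K=\{0\}$ being trivial.

Suppose now that (i) fails. Then $\langle Av_n,v_n\rangle\to\lambda\le0$ for some orthonormal sequence. Put $B=A-\lambda I$. Since $v_n\rightharpoonup0$, we may pass to a subsequence for which
$$|\langle Bv_m,v_n\rangle|\le2^{-\max\{m,n\}}\qquad\text{for all }m,n.$$
Let $P$ be the orthogonal projection onto the closed span of the $v_n$. Then $PBP$ is a Hilbert–Schmidt operator, hence compact. Define
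$$K=\Big\{\sum\xi_nv_n:\ \xi_n\ge0,\ \sum\xi_n^2<\infty\Big\},$$
$$g(x)=(1-\|x\|)^+v_1+\sum_{n\ge1}2^{-n}|\langle x,v_n\rangle|\,v_{n+1}. \tag{3.10}$$
The mapping $g$ is completely continuous, and $g(x)\in K\setminus\{0\}$ for $x\in K$. Let $T=PBP+g$ and $f=A-T$. For $x\in K$,
$$-Pf(x)=-\lambda x+g(x)\in K\setminus\{0\}.$$
Hence $\langle f(x),y\rangle\le0$ for all $y\in K$, with strict inequality for $y=-Pf(x)$. So the problem is infeasible. Moreover $P_K(f(x))=0$, so $(E_1)$ reduces to $(E_0)$.

Suppose that $x=\sum\xi_nv_n\in K$ satisfies $(E_0)$ and $\|x\|\ge1$. Then $\langle w,v_n\rangle\ge0$ and $\xi_n\langle w,v_n\rangle=0$ for all $n$. Let $j$ be the first index with $\xi_j>0$. We have
$$0=\langle w,v_j\rangle=(s+\lambda)\xi_j,$$
so $s+\lambda=0$. But then $\langle w,v_{j+1}\rangle=-2^{-j}\xi_j<0$, a contradiction. Thus (ii) fails. □

EXAMPLE 3.2. Corollary 3.1 covers $f=I/\beta-T$ when $\beta T$ is condensing or nonexpansive. Its conclusion can fail when $\beta T$ is a $1$-set contraction with Lipschitz constant arbitrarily close to $1$.

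Let $H=\ell^2$ with its standard basis $(v_n)$, let $K=\ell^2_+$, and let $f=-\varepsilon g$, with $\varepsilon>0$ and $g$ as in (3.10). Then $\beta T=I+\varepsilon\beta g$ is a $1$-set contraction with Lipschitz constant at most $1+2\varepsilon\beta$. As above, the problem is infeasible and $\psi_1=0$.

Let $x\in K$, $\|x\|\ge1$ and $s>0$, and suppose that $w=sx-\varepsilon g(x)\in K^*=K$. At the first index $j$ with $x_j>0$ we have $w_j=sx_j$, so $\langle w,x\rangle>0$. Also,
$$\|w\|^2\le s\langle w,x\rangle,\qquad P_K(T(x))=T(x)=(1/\beta+s)x-w.$$
For $0\le\alpha<\beta$, it follows that
$$\psi_i(x,s)\le\frac\alpha\beta\langle w,x\rangle<\langle w,x\rangle\qquad(i=0,1,2,3).$$
By Lemma 3.1, this infeasible problem has no exceptional family of any of the four types with $0\le\alpha<\beta$.
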